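# Sharp Depth Bounds for Interpretable Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a concept can be explained by decision trees over simple hypotheses, how deep must the trees be? Bressan et al. (2024) proved that a concept is either not approximable by a class $\mathcal H$, approximable but not interpretable, or interpretable at depth $O(\log(1/\varepsilon))$. For VC classes the last bound improves to an unspecified constant. We make this trichotomy quantitative. Suppose that trees of depth $k$ have edge $\gamma$ under every distribution, let $d$ be the dual VC dimension of $\mathcal H$, and let $\ell=\ln(1/\varepsilon)$. We show that the worst-case depth needed for error $\varepsilon$ is

$$\frac k\gamma\,\min\Big\{\frac{\ell}{\gamma},\ \ \sqrt{d\ell}+\ell,\ \ d\ln\frac k\gamma\Big\}.$$

Our upper and lower bounds agree up to universal constants if $\varepsilon\ge(\gamma/k)^d$ or $\gamma\le1/\ln^3(2k)$, and up to a factor $O(\ln^2 (2k))$ otherwise. In particular, for every VC class and every concept, the depth sufficient for *all* accuracies is nearly linear in the depth sufficient for error $1/4$. For general complexity measures, we lower the rate in the trichotomy from $\mathrm{poly}(1/\varepsilon)$ to $O(\log^2(1/\varepsilon))$.

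**Keywords:** interpretability, decision trees, boosting, VC dimension

## 1 Introduction

A decision tree justifies a prediction by the tests along one path, so its depth bounds the length of the justification. Bressan, Cesa-Bianchi, Esposito, Mansour, Moran, and Thiessen (2024) asked when a concept $c$ can be approximated by shallow trees whose tests come from a class $\mathcal H$. Their main theorem shows that, for a VC class, any depth guarantee at all implies a depth bound independent of both the distribution and the accuracy.

The usefulness of this conclusion depends on the size of that bound. Their proof starts from trees of some depth $k$ that beat random guessing by some $\gamma$, and stacks enough of them to compute a majority vote. Even with the best VC estimates, this gives depth $O(dk^2/\gamma^2)$, where $d$ is the dual VC dimension of $\mathcal H$. A separate argument of theirs gives $O(k\log(1/\varepsilon)/\gamma^2)$ for every class. We show that the first bound can be improved almost quadratically in $k/\gamma$, and that two further regimes lie between the two bounds.

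Our approach rests on the following observation.

> **To interpret a majority vote it is enough to poll it, and in a VC class most votes can be predicted from a few.**

As in the work we build on, the results concern the existence of shallow trees. We do not consider the cost of finding them.

### 1.1 Contributions

**A sharp trichotomy (Section 5).** We replace the constant and logarithmic cases of the trichotomy by a single explicit bound in $k,\gamma,d,\varepsilon$. It comes from two polling algorithms. The first is randomized and has cost proportional to $\sqrt d$. The second is deterministic and has cost nearly linear in $k/\gamma$.

**Lower bounds (Section 6).** We show that every term of the formula in the abstract is necessary. The examples have VC dimension at most $2+\log_2 d$. Hence the results are equally sharp in terms of the ordinary VC dimension, and an exponential dependence on it cannot be avoided.

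**Other complexity measures (Section 7).** For graded complexity measures and classes of unbounded VC dimension, we improve the known polynomial rate to $O(\log^2(1/\varepsilon))$.

## 2 Related Work

The framework and the qualitative trichotomy are due to Bressan et al. (2024). Their logarithmic bound adapts the tree boosting of Kearns and Mansour (1999). Without restrictions on the base class, $\log(1/\varepsilon)/\gamma^2$ is the optimal number of boosting rounds (Freund, 1995).

The closest quantitative result is that of Alon et al. (2023). They showed that $\tilde O(\log(1/\varepsilon)/\gamma)$ weak hypotheses from a fixed VC class suffice, by separating pairs of oppositely labeled points. Combining their idea with an $\varepsilon$-net gives depth $O(dk^2\log(1/\gamma)/\gamma)$, which is our third term when $k=1$. This does not give the $\sqrt{d\ell}$ term. It is also quadratic in $k$, because the class of depth-$k$ trees has dual VC dimension $O(dk)$, and this dimension can grow linearly in $k$. Da Cunha et al. (2026) study the sample complexity and expressive power of boosting simple classes, rather than depth. In query complexity, Aaronson and Ben-David (2016) give simulations for partial functions that lose the logarithm of the domain size. Our deterministic simulation depends on the VC dimension of the domain instead.

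We use several known ideas. Lemma 11 is the leave-one-out bound for binomial bagging of Hanneke and Shaeiri (2026), which follows work of Montasser (2026) on robust learning. We pass from it to a tail bound by the reverse martingale method of Aden-Ali et al. (2023), and we use the resulting predictor as a classical Monte Carlo control variate. The recursion in Appendix B is modeled on the rewinding protocols of interactive coding (Schulman, 1992). Proposition 9 is a distributional variant of the $\varepsilon$-net lower bound of Komlós et al. (1992). Section 7 uses the amplification method of Moore and Shannon (1956) and Valiant (1984).

## 3 Preliminaries and Notation

Let $X$ be a domain, $c\subseteq X$ a concept, and $\mathcal H\subseteq2^X$ a hypothesis class. All sets are assumed measurable and are identified with their indicators. An *$\mathcal H$-based tree* is a finite binary decision tree with tests from $\mathcal H$ and leaf labels in $\{0,1\}$. For a distribution $P$ on $X$, write $L_P(T,c)=P(T\ne c)$. Let $\mathrm{depth}^c_{\mathcal H}(\varepsilon\mid P)$ be the least depth of an $\mathcal H$-based tree with $L_P(T,c)\le\varepsilon$, or $\infty$ if there is none.

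The VC dimension of $\mathcal H$ is denoted $\mathrm{VC}(\mathcal H)$. The *dual* VC dimension $\mathrm{VC}^*(\mathcal H)$ is the supremum of all $m$ for which some $h_1,\dots,h_m\in\mathcal H$ realize all $2^m$ patterns $(h_1(x),\dots,h_m(x))$. For VC classes, $\mathrm{VC}^*(\mathcal H)<2^{\mathrm{VC}(\mathcal H)+1}$ (Assouad, 1983). We write $[n]=\{1,\dots,n\}$ and $\ell=\ln(1/\varepsilon)$. In Sections 4–6 and the appendices, all implied constants are universal.

Besides the Hoeffding and Chernoff bounds, we use three standard facts.

* **Sauer's lemma** (Sauer, 1972). A family of VC dimension at most $d$ has at most $(em/d)^d$ traces on any set of at most $m$ points, for $m\ge d\ge1$.
* **Nets** (Haussler and Welzl, 1987; Blumer et al., 1989). Consider a family of VC dimension at most $d$ on a finite probability space, and let $\alpha\in(0,\frac12]$. Some set of $O(\frac d\alpha\ln\frac1\alpha)$ points meets every member of measure at least $\alpha$.
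* **Testing** (Bretagnolle and Huber, 1979). For distributions $Q_0,Q_1$ and any event $A$, we have $Q_0(A)+Q_1(A^c)\ge\frac12e^{-\mathrm{KL}(Q_0\|Q_1)}$.

## 4 Interpretability and Weak Interpretability

We first recall the notions of Bressan et al. (2024).

**Definition 1.** The concept $c$ is *approximable* by $\mathcal H$ if $\mathrm{depth}^c_{\mathcal H}(\varepsilon\mid P)<\infty$ for all $P$ and $\varepsilon>0$. It is *interpretable* if there is $f\colon(0,1]\to\mathbb N$ such that, for each $P$, we have $\mathrm{depth}^c_{\mathcal H}(\varepsilon\mid P)\le f(\varepsilon)$ for all sufficiently small $\varepsilon$. It is *uniformly interpretable* if one such bound holds for all $P$ and all $\varepsilon$.

Their proof turns on the following condition, whose parameters we keep track of.

**Definition 2.** Let $k\ge1$ be an integer and $\gamma\in(0,\frac14]$. The concept $c$ is *$(k,\gamma)$-weakly interpretable* by $\mathcal H$ if $\mathrm{depth}^c_{\mathcal H}(\frac12-\gamma\mid P)\le k$ for every $P$.

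For example, take $X=\{0,\dots,m\}$, $c=[m]$, and $\mathcal H=\{\{1\},\dots,\{m\}\}$. Testing $k\le m$ random singletons, and mixing with constant predictions, gives an edge of order $k/m$. Computing $c$ exactly takes depth $m$. So $k/\gamma$ is the natural unit of depth. We define

$$F(k,\gamma,d,\varepsilon)=\frac k\gamma\min\Big\{\frac\ell\gamma,\ \sqrt{d\ell}+\ell,\ d\ln\frac k\gamma\Big\},$$

$$F^+(k,\gamma,d,\varepsilon)=\frac k\gamma\min\Big\{\frac\ell\gamma,\ \sqrt{d\ell}+\ell,\ d\ln\frac k\gamma+d\gamma\ln\frac1\gamma\,\ln^3(2k)\Big\}.$$

Since $\ln(2k)\le\ln(k/\gamma)$, we always have

$$F\le F^+\le\big(1+\gamma\ln(1/\gamma)\ln^2(2k)\big)F.$$

Moreover,

$$F^+\le3F\qquad\text{if }\ \varepsilon\ge(\gamma/k)^d\ \text{ or }\ \gamma\le1/\ln^3(2k).\tag{1}$$

Indeed, in the first case $\sqrt{d\ell}+\ell\le2d\ln(k/\gamma)$. In the second, $\gamma\ln(1/\gamma)\ln^2(2k)\le\gamma^{1/3}\ln(1/\gamma)\le3/e$.

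## 5 A Sharp Trichotomy for Interpretability

We can now state the main result.

**Theorem 3 (Sharp trichotomy).** *There is a universal constant $C$ with the following properties. For every domain $X$, concept $c$, and class $\mathcal H$, exactly one of these cases holds:*

1. *$c$ is not approximable by $\mathcal H$.*
2. *$c$ is approximable but not interpretable by $\mathcal H$.*
3. *$c$ is $(k,\gamma)$-weakly interpretable by $\mathcal H$ for some $k,\gamma$. For every such pair, every $d\in\{1,2,\dots,\infty\}$ with $d\ge\mathrm{VC}^*(\mathcal H)$, every $P$, and every $\varepsilon\in(0,\frac12]$,*
$$\mathrm{depth}^c_{\mathcal H}(\varepsilon\mid P)\le C\,F^+(k,\gamma,d,\varepsilon).$$

*Conversely, let $k\ge1$ and $d\ge2$ be integers, $0<\gamma\le1/64$, and $0<\varepsilon\le e^{-8}$. Then there are a finite domain, a class $\mathcal H$ with $\mathrm{VC}^*(\mathcal H)\le d$ and $\mathrm{VC}(\mathcal H)\le2+\log_2d$, a $(k,\gamma)$-weakly interpretable concept $c$, and a distribution $P$ such that*
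$$\mathrm{depth}^c_{\mathcal H}(\varepsilon\mid P)\ge F(k,\gamma,d,\varepsilon)/C.$$

The theorem contains the original trichotomy. The first term of $F^+$ is logarithmic in $1/\varepsilon$ for every class, and the third is a finite constant for VC classes. As the accuracy increases, $F$ passes through four regimes.

| Range of $\ell=\ln(1/\varepsilon)$ | Order of $F$ |
|---|---|
| $\ell\le d\gamma^2$ | $k\ell/\gamma^2$ |
| $d\gamma^2\le\ell\le d$ | $k\sqrt{d\ell}/\gamma$ |
| $d\le\ell\le d\ln(k/\gamma)$ | $k\ell/\gamma$ |
| $d\ln(k/\gamma)\le\ell$ | $(kd/\gamma)\ln(k/\gamma)$ |

By (1), the first three rows are tight up to universal constants. So is the fourth when $\gamma\le1/\ln^3(2k)$, a condition that always holds for $k=1$. In the rest of the fourth row a gap of $O(\ln^2(2k))$ remains, and we leave open whether it can be closed.

For classes of ordinary VC dimension at most $\nu\ge3$, the same conclusions hold with $d=2^\nu$. To see this, apply the upper bound with $d=2^{\nu+1}$ and the lower bound with $d=2^{\nu-2}$.

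The theorem also locates the optimal constant for each individual pair $(c,\mathcal H)$. Suppose that $c$ is nonconstant and interpretable by a VC class, and let $k=\sup_P\mathrm{depth}^c_{\mathcal H}(\frac14\mid P)$. Then

$$k\ \le\ \sup_{P,\ \varepsilon>0}\mathrm{depth}^c_{\mathcal H}(\varepsilon\mid P)\ \le\ O\big(dk\ln^3(2k)\big).$$

The proof first writes $c$, outside a set of small measure, as a vote of weak trees with margin of order $\gamma$. The number of voters plays no role afterwards. It remains to estimate the share of positive votes at an unknown point using few tests. The auxiliary results for these steps are stated after the proof.

**Proof of Theorem 3.** We begin with the mixture argument of Bressan et al. (2024). Suppose that $c$ is not $(k,\frac14)$-weakly interpretable for any $k$. Given $f$, let $\varepsilon_i=2^{-i-2}$ and choose $P_i$ with $\mathrm{depth}^c_{\mathcal H}(\frac14\mid P_i)>f(\varepsilon_i)$. A tree with loss at most $\varepsilon_i$ under $P=\sum_{i\ge1}2^{-i}P_i$ has loss at most $\frac14$ under $P_i$. Hence $\mathrm{depth}^c_{\mathcal H}(\varepsilon_i\mid P)>f(\varepsilon_i)$ for all $i$. So $c$ is not interpretable, and exactly one of cases 1 and 2 holds.

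Now suppose that $c$ is $(k,\gamma)$-weakly interpretable. We prove the bound in case 3, which also excludes cases 1 and 2. Fix $P$ and $\varepsilon$. Lemma 4 gives trees $T_1,\dots,T_N$ of depth at most $k$ and a set $X_0$ with $P(X_0)\ge1-\varepsilon/2$, such that at least $(1+\gamma)N/2$ of the trees are correct at each point of $X_0$.

Let $V\subseteq\mathcal H$ be the finite set of tests occurring in these trees. If $V$ is empty, a single leaf suffices. Otherwise put $z(x)=(h(x))_{h\in V}$ and $Z=\{z(x):x\in X\}$. The family $Z\subseteq\{0,1\}^V$ has VC dimension at most $d$. Each $T_j$ can be evaluated on any $u\in\{0,1\}^V$, and we set

$$a(u)=\frac1N\sum_{j=1}^NT_j(u).$$

In the *polling problem*, an algorithm knows $Z$ and the trees, queries coordinates of an unknown $z\in Z$, and outputs an estimate $\hat a$ of $a(z)$.

Suppose that an algorithm with finitely many random outcomes makes at most $q$ queries and, for each $z\in Z$, achieves $|\hat a-a(z)|<\gamma/2$ with probability at least $1-\varepsilon/2$. For each random outcome, the rule "predict $1$ if $\hat a>\frac12$" is an $\mathcal H$-based tree of depth at most $q$. It is correct at $x\in X_0$ whenever the estimate is accurate. Its expected loss is thus at most $\varepsilon$, and so $\mathrm{depth}^c_{\mathcal H}(\varepsilon\mid P)\le q$.

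We have three such algorithms, the last two for finite $d$.

* Average $\lceil2\ln(4/\varepsilon)/\gamma^2\rceil$ independently chosen trees. This is accurate by Hoeffding's inequality, and $q=O(k\ell/\gamma^2)$.
* Use Theorem 5 with $\tau=\ln(6/\varepsilon)$ and $n=\lfloor5\sqrt{\tau(43d+\tau)}/\gamma\rfloor+1$. Then $q=O(k(\sqrt{d\ell}+\ell)/\gamma)$.
* Use Theorem 6, whose cost is of the order of the third term of $F^+$.

The cheapest of the three proves the upper bound. The converse is proved in Section 6. ∎

The following lemma is the usual margin guarantee of multiplicative weights (Freund and Schapire, 1996).

**Lemma 4.** *Let $\mathcal G$ be a family of classifiers that contains, for every distribution, a member with loss at most $\frac12-\gamma$. For every $P$ and $\beta>0$ there are $g_1,\dots,g_N\in\mathcal G$ and a set $X_0$ with $P(X_0)\ge1-\beta$ such that at least $(1+\gamma)N/2$ of the $g_j$ agree with $c$ at each $x\in X_0$.*

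**Proof.** Let $m_j(x)$ be $1$ if $g_j(x)=c(x)$ and $-1$ otherwise. Choose $g_j$ with loss at most $\frac12-\gamma$ under the distribution $P_j$ whose density with respect to $P$ is proportional to $\exp(-\gamma\sum_{i<j}m_i)$. Hoeffding's lemma gives $\mathbb E_{P_j}e^{-\gamma m_j}\le e^{-2\gamma^2+\gamma^2/2}$. Multiplying these bounds yields $\mathbb E_P\exp(-\gamma\sum_{j\le N}m_j)\le e^{-3\gamma^2N/2}$. By Markov's inequality, $P(\sum_jm_j<\gamma N)\le e^{-\gamma^2N/2}$, which is at most $\beta$ for large $N$. ∎

The next two theorems, proved in Appendices A and B, concern the polling problem. In both, $V$ is finite and nonempty, $Z\subseteq\{0,1\}^V$ has VC dimension at most $d$ with $1\le d<\infty$, and the trees have depth at most $k$.

**Theorem 5 (Randomized polling).** *For every integer $n\ge1$ and every $\tau>0$, there is a randomized algorithm making at most $2nk$ queries such that, for each $z\in Z$, with probability at least $1-3e^{-\tau}$,*
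$$|\hat a-a(z)|\le\frac5{2n}\sqrt{\tau(43d+\tau)}.$$

**Theorem 6 (Deterministic polling).** *For every $\gamma\in(0,\frac14]$, there is a deterministic algorithm that achieves $|\hat a-a(z)|<\gamma/2$ for all $z\in Z$ and whose number of queries is*
$$O\Big(\frac{dk}\gamma\ln\frac k\gamma+dk\ln^3(2k)\ln\frac1\gamma\Big).$$

## 6 Lower Bounds

Throughout this section, $d\ge2$, $\gamma\le1/64$, and $\ell\ge8$. Both constructions have the same form. Choose integers $1\le r\le s$ with $r\ge16\gamma s$, and let

$$n=\lfloor kr/(8\gamma)\rfloor,\qquad\text{so that}\qquad n\ge2ks.$$

The domain $X$ is a family of subsets of $[n]$, each of size $s$ or $s-r$. The concept $c$ consists of those of size $s$. The class is $\mathcal H=\{h_1,\dots,h_n\}$, where $h_i(x)=1$ if and only if $i\in x$. Then $\mathrm{VC}^*(\mathcal H)$ equals the VC dimension of $X$ as a family of subsets of $[n]$.

**Lemma 7.** *In every such instance, $c$ is $(k,\gamma)$-weakly interpretable by $\mathcal H$.*

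**Proof.** Take the disjunction of $k$ independent uniformly chosen tests $h_i$. It accepts a positive point with probability $p_1=1-(1-\frac sn)^k$ and a negative point with probability $p_0=1-(1-\frac{s-r}n)^k$. We have

$$p_1-p_0\ge\frac{kr}n\Big(1-\frac sn\Big)^{k-1}\ge\frac{kr}{2n}\ge4\gamma.$$

With probability $\frac12$ use this disjunction. Otherwise use a constant, equal to $1$ with probability $1-(p_0+p_1)/2$. This random tree is correct at each point with probability $\frac12+(p_1-p_0)/4\ge\frac12+\gamma$. Averaging over any $P$ proves the claim. ∎

In each construction we show that every tree of depth at most $n/4$ has loss greater than $\varepsilon$. Since depth is an integer, this gives

$$\mathrm{depth}^c_{\mathcal H}(\varepsilon\mid P)\ge\frac{n+1}4>\frac{kr}{32\gamma}.\tag{2}$$

**Proposition 8.** *There is an instance with $\mathrm{VC}^*(\mathcal H)\le d$ and $\mathrm{VC}(\mathcal H)\le1+\log_2d$ that requires depth $\Omega\big(\frac k\gamma\min\{d,\sqrt{d\ell},\ell/\gamma\}\big)$.*

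**Proof.** Put

$$s=\min\big\{d,\lfloor\ell/(64\gamma)^2\rfloor\big\},\qquad r=\big\lfloor\tfrac12\min\{s,\sqrt{s\ell}\}\big\rfloor.$$

Then $s\ge2$ and $1\le r\le s/2$. Also $r\ge\frac14\min\{s,\sqrt{s\ell}\}\ge16\gamma s$, and $r=\Omega(\min\{d,\sqrt{d\ell},\ell/\gamma\})$.

Let $X$ contain all sets of size $s$ or $s-r$. Its VC dimension is at most $s\le d$. If $\mathcal H$ shatters $m\ge1$ points, then each of them has at least $2^{m-1}$ elements, so $m\le1+\log_2d$. Let $P$ choose one of the two sizes with equal probability, and then a uniform set of that size.

Consider a tree of depth at most $n/4$. We may assume that each path makes exactly $\lfloor n/4\rfloor$ distinct queries. Let $Q_0$ and $Q_1$ be the laws of the answer sequence on negative and positive points. By symmetry, these are the laws of sampling without replacement from $n$ bits containing $s-r$ and $s$ ones, respectively.

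Suppose $t<n/4$ queries have been made and $u\le s-r$ ones have been seen. Put $W=s-r-u$. The next answer is $1$ with probability $p=W/(n-t)$ under $Q_0$, and with probability $p'=(W+r)/(n-t)\le2/3$ under $Q_1$. The KL divergence of this step is at most

$$\frac{(p-p')^2}{p'(1-p')}\le\frac{4r^2}{n(W+1)}.$$

Under $Q_0$, the variable $W$ is hypergeometric. Write $b=s-r$. The identity $\binom bw/(w+1)=\binom{b+1}{w+1}/(b+1)$ and Vandermonde's identity give

$$\mathbb E\frac1{W+1}=\sum_{w\ge0}\frac{\binom{b+1}{w+1}\binom{n-b}{n-t-w}}{(b+1)\binom n{n-t}}\le\frac{n+1}{(b+1)(n-t+1)}\le\frac8{3s}.$$

By the chain rule, $\mathrm{KL}(Q_0\|Q_1)\le8r^2/(3s)\le3\ell/4$. The testing inequality shows that the loss is at least $\frac14e^{-3\ell/4}>\varepsilon$. Now apply (2). ∎

For smaller errors we need sets with more than $d$ elements. We keep the dimension small by limiting their intersections.

**Proposition 9.** *Suppose $\Lambda=\min\{\ell,d\ln(k/\gamma)\}\ge20d$. There is an instance with $\mathrm{VC}^*(\mathcal H)\le d$ and $\mathrm{VC}(\mathcal H)\le2+\log_2d$ that requires depth $\Omega(k\Lambda/\gamma)$.*

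**Proof.** Take $r=s=\lfloor\Lambda/20\rfloor\ge d$ and put $\alpha=s/n$. Since $k/\gamma\ge e^{20}$, we have $\alpha\le9\gamma/k\le(\gamma/k)^{1/2}\le\frac14$. Therefore

$$\alpha^{d-1}\le(\gamma/k)^{d/4}\le e^{-5s}.$$

Draw $M=16n2^s$ independent uniform $s$-subsets of $[n]$. A fixed $Q\subseteq[n]$ with $|Q|\le n/4$ is avoided by each draw with probability at least $((n-|Q|-s)/n)^s\ge2^{-s}$. By the Chernoff bound and a union bound, every such $Q$ is avoided by at least $8n$ draws, except with probability at most $2^ne^{-2n}<\frac12$.

Call a pair of draws *bad* if they share at least $d$ elements. A given pair is bad with probability at most $\binom sd\alpha^d\le2^s\alpha^d$. Since $s\ge2$, the expected number of bad pairs is at most

$$\tfrac12M^22^s\alpha^d=128\,ns\,8^s\alpha^{d-1}\le128\,ns\,8^se^{-5s}\le2n.$$

Thus there are at most $4n$ bad pairs with probability at least $\frac12$.

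Fix an outcome with both properties, and delete one draw from each bad pair. In the remaining family $Y$, any two members share fewer than $d$ elements. Every $Q$ with $|Q|\le n/4$ is avoided by at least $4n\ge2^{-s-2}|Y|$ members.

Let $X=Y\cup\{\emptyset\}$. If $X$ shattered a set of size $d+1$, two members of $Y$ would share $d$ elements. Hence $\mathrm{VC}^*(\mathcal H)\le d$. If $\mathcal H$ shatters $m\ge2$ points, two of them share at least $2^{m-2}$ elements. Hence $\mathrm{VC}(\mathcal H)\le2+\log_2d$.

Let $P$ put mass $\frac12$ on $\emptyset$ and spread the rest uniformly on $Y$. Given a tree of depth at most $n/4$, let $Q$ be the set of its queries on input $\emptyset$. The tree errs either on $\emptyset$ or on all members of $Y$ that avoid $Q$. Its loss is therefore at least $2^{-s-3}>e^{-20s}\ge\varepsilon$. Now apply (2). ∎

**Proof of the converse in Theorem 3.** By Lemma 7, both instances are $(k,\gamma)$-weakly interpretable.

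If $\ell\le d$, then $F\le\frac{2k}\gamma\min\{\sqrt{d\ell},\ell/\gamma\}$ and $\sqrt{d\ell}\le d$, so Proposition 8 suffices.

If $\ell>d$, then $F\le2k\Lambda/\gamma$. For $\Lambda<20d$, Proposition 8 gives depth $\Omega(kd/\gamma)=\Omega(F)$. For $\Lambda\ge20d$, use Proposition 9. ∎

## 7 General Representations

Bressan et al. (2024) extend their trichotomy to *graded complexity measures*. Such a measure is a function $\Gamma$ from the algebra generated by $\mathcal H$ to $\mathbb N$ that vanishes on $\mathcal H$ and satisfies

$$\Gamma(f\cup g),\ \Gamma(f\cap g)\le1+\Gamma(f)+\Gamma(g),\qquad\Gamma(X\setminus f)\le1+\Gamma(f).$$

Definition 1 applies with $\Gamma$ in place of depth. For classes of unbounded VC dimension they obtain a rate polynomial in $1/\varepsilon$, by expanding a tree into a formula. Amplifying the ensemble directly gives an exponentially better bound.

**Theorem 10.** *Let $\mathcal H$ be any class and $\Gamma$ any graded complexity measure. If $c$ is interpretable with respect to $\Gamma$, then there is a constant $A$ such that, for every $P$ and $\varepsilon\in(0,\frac12]$, some $f$ satisfies $L_P(f,c)\le\varepsilon$ and $\Gamma(f)\le A\ln^2(1/\varepsilon)$.*

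**Proof.** The mixture argument in the proof of Theorem 3 applies unchanged to $\Gamma$. It gives $K$ such that $\mathcal G=\{g:\Gamma(g)\le K\}$ contains a classifier of loss at most $\frac14$ under every distribution.

Apply Lemma 4 with $\gamma=\frac14$ and $\beta=\varepsilon/2$. A uniformly chosen $g_j$ is correct at each $x\in X_0$ with probability at least $\frac58$. Let $f^{(0)}$ be the majority of $67$ independent choices. By Hoeffding's inequality, it errs at each $x\in X_0$ with probability at most $\frac18$. Also $\Gamma(f^{(0)})\le K'$ for some $K'$ depending only on $K$.

Define $f^{(i+1)}=(f_1\cup f_2)\cap(f_3\cup f_4)$, where $f_1,\dots,f_4$ are independent copies of $f^{(i)}$. An error probability $p$ at a point becomes at most $2p^2$ if the point is positive, and at most $4p^2$ if it is negative. By induction, $f^{(i)}$ errs at each $x\in X_0$ with probability at most $\frac142^{-2^i}$, and $\Gamma(f^{(i)})+1\le4^i(K'+1)$.

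Take the least $i\ge0$ with $2^i\ge\log_2(1/\varepsilon)$. The expected loss of $f^{(i)}$ is at most $\varepsilon$, and every realization has complexity at most $4(K'+1)\log_2^2(1/\varepsilon)$. ∎

We do not know whether the exponent $2$ is optimal.

## Appendix A. Randomized Polling

The algorithm uses the trees already evaluated to predict all the others. It then samples only the error of this prediction.

Fix $z\in Z$ and an ordering of $Z$. Let $B_j\subseteq V$ be the set of coordinates read by $T_j$ on input $z$. For a sequence $J=(j_1,\dots,j_m)$ of tree indices and $I\subseteq[m]$, let $y_I$ be the first member of $Z$ that agrees with $z$ on $\bigcup_{i\in I}B_{j_i}$. Let $\hat y_J\in\{0,1\}^V$ be the coordinatewise majority of the $2^m$ vectors $y_I$, with ties resolved to $0$.

The vector $\hat y_J$ does not depend on the order of $J$. Once the trees in $J$ have been run on $z$, it can be computed without further queries.

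The next lemma is the bound of Hanneke and Shaeiri (2026), with the sets $B_j$ in the role of perturbation sets. We include a proof.

**Lemma 11.** *Let $J_{-i}$ denote $J$ with its $i$-th entry removed. There are at most $25d$ indices $i$ for which $\hat y_{J_{-i}}$ differs from $z$ somewhere on $B_{j_i}$.*

**Proof.** Let $S$ be the set of these indices and $b=|S|$. We may assume $b\ge d$. For each $i\in S$, fix a coordinate $v_i\in B_{j_i}$ at which a difference occurs.

Choose $I\subseteq[m]$ uniformly and set $E=\{i\in S:y_I(v_i)\ne z(v_i)\}$. Conditionally on $i\notin I$, an index $i\in S$ belongs to $E$ with probability at least $\frac12$. Hence $\mathbb E|E|\ge b/4$.

On the other hand, $E$ is always disjoint from $I$, so $\Pr(E=E_0)\le2^{-|E_0|}$ for each fixed $E_0$. By Sauer's lemma, $E$ takes at most $(eb/d)^d$ values. Jensen's inequality now gives

$$2^{b/4}\le\mathbb E\,2^{|E|}\le(eb/d)^d.$$

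Since $2^{x/4}>ex$ for all $x\ge25$, it follows that $b<25d$. ∎

**Proof of Theorem 5.** Draw $j_1,\dots,j_{2n}$ independently and uniformly from $[N]$, and run these trees on $z$. This takes at most $2nk$ queries. For $n<t\le2n$, put

$$\hat y_t=\hat y_{(j_1,\dots,j_{t-1})},\qquad\delta_t=T_{j_t}(z)-T_{j_t}(\hat y_t).$$

The algorithm outputs

$$\hat a=\frac1n\sum_{t=n+1}^{2n}\big(a(\hat y_t)+\delta_t\big).$$

Given $j_1,\dots,j_{t-1}$, the mean of $\delta_t$ is $\mu_t=a(z)-a(\hat y_t)$. Thus $n(\hat a-a(z))=\sum_t(\delta_t-\mu_t)$, where all sums range over $n<t\le2n$.

We first bound $\sum_t\delta_t^2$. Let $M_t$ indicate that $\hat y_t$ differs from $z$ somewhere on $B_{j_t}$. Then $\delta_t^2\le M_t$. Let $\mathcal F_t$ be generated by the *multiset* $\{j_1,\dots,j_t\}$ together with $j_{t+1},\dots,j_{2n}$. The variables $M_{t+1},\dots,M_{2n}$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the first $t$ indices are in uniformly random order, so Lemma 11 gives

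$$\Pr(M_t=1\mid\mathcal F_t)\le25d/t\le25d/n.$$

Conditioning successively on $\mathcal F_{n+1},\dots,\mathcal F_{2n}$, we obtain

$$\mathbb E\exp\Big(\sum_tM_t\Big)\le\Big(1+\frac{25(e-1)d}n\Big)^n\le e^{43d}.$$

Hence $\sum_t\delta_t^2\le43d+\tau$ with probability at least $1-e^{-\tau}$.

Next, for $|\lambda|\le\frac12$ we have $e^{\lambda\delta_t-\lambda^2\delta_t^2}\le1+\lambda\delta_t$. Given $j_1,\dots,j_{t-1}$, the mean of the right side is $1+\lambda\mu_t\le e^{\lambda\mu_t}$. Consequently,

$$\mathbb E\exp\Big(\lambda\sum_t(\delta_t-\mu_t)-\lambda^2\sum_t\delta_t^2\Big)\le1.$$

Let $\lambda=\frac12\sqrt{\tau/(43d+\tau)}$, and apply Markov's inequality for both $\lambda$ and $-\lambda$. With probability at least $1-3e^{-\tau}$,

$$n\,|\hat a-a(z)|\le\lambda(43d+\tau)+\frac\tau\lambda=\frac52\sqrt{\tau(43d+\tau)}.\qquad∎$$

## Appendix B. Deterministic Polling

The deterministic algorithm descends all the trees at once. It guesses most of the answers, checks the guesses at every dyadic scale, and discards the parts that fail. Both guesses and checks use the following lemma.

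**Lemma 12.** *Let $D$ be a distribution on $[N]$, let $w\ge1$ and $\eta\in(0,\frac12]$, and let $V_1,\dots,V_N\subseteq V$ be known sets of size at most $w$. With $O(\frac{dw}\eta\ln\frac w\eta)$ queries to $z$, one can deterministically find $y\in Z$ such that*
$$\Pr_{j\sim D}(y\text{ and }z\text{ differ somewhere on }V_j)\le\eta.$$

**Proof.** Add an arbitrary coordinate to each empty $V_j$. Let $\mu$ be the law of a uniform element of $V_j$, where $j\sim D$. View members of $Z$ as subsets of $V$.

If the family $\{y\triangle y':y,y'\in Z\}$ shatters $m\ge d$ points, Sauer's lemma gives $2^m\le(em/d)^{2d}$, so $m<10d$. Query a net for this family under $\mu$, with threshold $\eta/w$. Return any $y\in Z$ consistent with the answers. Since $y\triangle z$ misses the net, $\mu(y\triangle z)<\eta/w$. The probability in the statement is at most $w\,\mu(y\triangle z)$. ∎

Extend each $T_j$ below its leaves to an infinite complete binary tree, with all added tests reading one fixed coordinate. A node at depth $k$ then determines an output of $T_j$.

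A vector $y$ *follows* a descending path if it takes the indicated edge at every test on the path. The path need not begin at the root, and we do not require $y$ to reach its first node. Call a path *valid* if $z$ follows it. Let $g(\pi)$ be the number of edges in the longest valid initial segment of a path $\pi$.

Fix $D$ and $\eta$. The procedure $\mathrm{Walk}_i$ receives a starting node in each tree. It returns, for each $j$, a descending path $\pi_j$ of at most $2^i$ edges from that node.

* **$\mathrm{Walk}_0$.** Apply Lemma 12 with $w=1$, where $V_j$ consists of the coordinate at the starting node. Let $\pi_j$ be the edge taken by the resulting $y$.
* **$\mathrm{Walk}_i$ for $i\ge1$.** Run $\mathrm{Walk}_{i-1}$ to obtain paths $\pi'_j$. Run it again from their endpoints to obtain paths $\pi''_j$. Apply Lemma 12 with $w=2^i$, where $V_j$ consists of the coordinates tested along the concatenation $\pi'_j\pi''_j$. Let $\pi_j$ be the longest initial segment of this concatenation that the resulting $y$ follows.

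**Lemma 13.** *For every $z\in Z$ and all starting nodes, the output of $\mathrm{Walk}_i$ satisfies*
$$\Pr_{j\sim D}(\pi_j\text{ is not valid})\le\eta,\qquad\mathbb E_{j\sim D}\,g(\pi_j)\ge2^i\big(1-(2i+1)\eta\big).$$

**Proof.** If the final vector $y$ agrees with $z$ on $V_j$, then $\pi_j$ is valid. This proves the first inequality for all $i$, and the second for $i=0$.

Let $i\ge1$. Outside a set of indices of $D$-measure at most $2\eta$, the path $\pi'_j$ is valid and $y$ agrees with $z$ on $V_j$. For such indices, $g(\pi_j)=g(\pi'_j)+g(\pi''_j)$. This sum never exceeds $2^i$, so by induction

$$\mathbb E\,g(\pi_j)\ge2\cdot2^{i-1}\big(1-(2i-1)\eta\big)-2\eta\,2^i=2^i\big(1-(2i+1)\eta\big).\qquad∎$$

**Lemma 14.** *For any $D$, with $O(dk\ln^3(2k))$ queries one can deterministically find paths $\pi_j$ from the roots such that $\Pr_{j\sim D}(g(\pi_j)<k)\le\frac14$.*

**Proof.** Choose $m$ with $2k\le2^m<4k$, put $\eta=1/(8(2m+1))$, and run $\mathrm{Walk}_m$ from the roots. By Lemma 13, the nonnegative variable $2^m-g(\pi_j)$ has mean at most $2^m/8$. It exceeds $2^m/2$ whenever $g(\pi_j)<k$. Markov's inequality gives the probability bound.

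There are $2^{m-i}$ calls to $\mathrm{Walk}_i$, and each makes one direct use of Lemma 12. The number of queries is therefore

$$\sum_{i=0}^m2^{m-i}\,O\Big(\frac{d2^i}\eta\ln\frac{2^i}\eta\Big)=O(dkm^3).\qquad∎$$

**Proof of Theorem 6.** We maintain a set $A_r$ of unresolved trees, starting from $A_0=[N]$. Let $R=\lceil\log_2(8/\gamma)\rceil$. For $r=0,\dots,R-1$, put $\eta_r=\frac\gamma{16}2^{r/2}$, which is at most $\frac14$. If $A_r$ is empty, stop. Otherwise let $D$ be uniform on $A_r$ and perform three steps.

1. Obtain paths $\pi_j$ from Lemma 14.
2. Apply Lemma 12 with $w=k$ and accuracy $\eta_r$, where $V_j$ consists of the coordinates on the first $k$ edges of $\pi_j$, or on all its edges if it is shorter. Call the result $y$.
3. Declare $j\in A_r$ resolved if $\pi_j$ has at least $k$ edges and $y$ follows the first $k$. Record the output of $T_j$ determined by those edges. The remaining indices form $A_{r+1}$.

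If $g(\pi_j)\ge k$ and $y$ agrees with $z$ on $V_j$, then $j$ is resolved. Hence $|A_{r+1}|\le(\frac14+\eta_r)|A_r|\le|A_r|/2$. At the end, at most $\gamma N/8$ trees are unresolved.

A recorded output can be wrong only if $y$ and $z$ differ on $V_j$. The number of wrong records is thus at most

$$\sum_r\eta_r|A_r|\le\frac{\gamma N}{16}\sum_{r\ge0}2^{-r/2}<\frac{\gamma N}4.$$

Let $\hat a$ be the sum of the recorded outputs divided by $N$. Then $|\hat a-a(z)|<\gamma/4+\gamma/8<\gamma/2$.

Over all rounds, step 1 uses $O(dk\ln^3(2k)\ln\frac1\gamma)$ queries. Step 2 uses $\sum_rO(\frac{dk}{\eta_r}\ln\frac k{\eta_r})=O(\frac{dk}\gamma\ln\frac k\gamma)$ queries, and step 3 uses none. ∎
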